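# A GENERAL FORM OF THE BALLOT THEOREM FOR MULTIVARIATE EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the probability that a Poissonized empirical measure stays below a given boundary on an arbitrary countable class of nonnegative functions. Its logarithm is bounded on both sides by the mean value of one quadratic program, up to constants and an arbitrarily small fixed relative change of the sample size. The same holds for a fixed sample size if the functions vanish on a common set of positive probability. For centered Gaussian processes with nonnegative covariances, the logarithm of the probability of staying negative is found within a factor 4. We obtain the logarithmic order in Daniels' problem for the uniform distribution on the cube, and in the ballot problem for every continuous bivariate distribution, on any quadrant of probability less than one.

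**Keywords:** ballot theorem, convex distance, multivariate empirical processes, persistence probabilities.

## 1. Introduction and main results

Take independent random vectors $X_1,X_2,\dots$ in $\mathbb R^d$ with common distribution function $F$, and denote by $F_n$ the empirical distribution function of $X_1,\dots,X_n$. For the uniform distribution on $[0,1]^d$, where $F(t)=|t|=\prod_j t_j$, Einmahl (1987) extended a result of Wellner (1978) by finding the almost sure upper limit of
$$\sup_{|t|\ge a_n}F_n(t)/|t|,\qquad a_n=cn^{-1}\log\log n .$$
Einmahl and Mason (1985) treat $a_n=0$, and Alexander (1987) treats Vapnik–Červonenkis classes. Such results identify the boundaries that $F_n$ eventually respects. For $d=1$ one also knows the probability of respecting a boundary that may well be crossed. Daniels (1945) proved
$$P\big(F_n(t)\le\lambda t\text{ for all }t\in[0,1]\big)=1-1/\lambda,\qquad\lambda\ge1,\tag{1.1}$$
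which is a form of the ballot theorem (Takács, 1967). Its proofs use the ordering of the line, and for $d\ge2$ the answer depends on $F$.

Most multiparameter work on this question concerns Gaussian processes. For the Brownian sheet, Csáki, Khoshnevisan and Shi (2000) gave bounds, Li and Shao (2004) found the logarithmic order, and Molchan (2008) proved that a limiting constant exists. Li and Shao also give general upper and lower estimates, which match under regularity conditions. Dembo and Mukherjee (2017) handle stationary processes with nonnegative, regularly varying covariance. Recently Christo and Michelen (2026) found the logarithmic order in the corresponding bivariate problem for two random permutations.

Here we give bounds that need no regularity, stationarity or entropy condition. Let the $X_i$ have law $Q$ on any measurable space, let $\mathcal F$ be a countable class of nonnegative measurable functions, and let $u:\mathcal F\to[0,\infty)$ be a boundary. Let $\tau_n$ be Poisson with mean $n$, independent of the $X_i$. Define
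$$p_n=P\Big(\frac1n\sum_{i=1}^{n}f(X_i)\le u(f)\ \ \forall f\in\mathcal F\Big),\qquad
\tilde p_n=P\Big(\frac1n\sum_{i=1}^{\tau_n}f(X_i)\le u(f)\ \ \forall f\in\mathcal F\Big).$$
A sample that crosses the boundary can be brought below it by lowering the weights of its points. The least quadratic cost of doing so is
$$T_n(k)=\min\Big\{\sum_{i=1}^k(1-w_i)^2:\ w\in[0,1]^k,\ \ \frac1n\sum_{i=1}^kw_if(X_i)\le u(f)\ \ \forall f\in\mathcal F\Big\}.\tag{1.2}$$
Put $\delta(n)=E\,T_n(\tau_n)$ for real $n>0$.

**Theorem 1.** *Let $\gamma\in(0,1)$.*

*(i) There is a $C<\infty$, depending only on $\gamma$, such that for all $n>0$*
$$\tfrac14\,\delta(n)\le-\log\tilde p_n\le C\,\delta(\gamma n).\tag{1.3}$$

*(ii) Let $\alpha\in(0,1)$ and suppose that all $f\in\mathcal F$ vanish outside a set $U$ with $Q(U)\le\alpha$. There is a $C<\infty$, depending only on $\alpha$ and $\gamma$, such that for all $n\in\mathbb N$*
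$$\tfrac14\,\delta(n)-C\le-\log p_n\le C\,\delta(\gamma n).\tag{1.4}$$

Thus the probability of the event, however rare, is governed by a convex program evaluated at a typical sample. The left-hand inequalities follow from the convex distance inequality of Talagrand (1995). The content of the theorem is that this concentration inequality can be reversed.

The Gaussian counterpart has explicit constants. Let $(G_t)$ be a centered Gaussian process with a countable index set and positive variances, and let $u=(u_t)$ be real numbers. For a finitely supported probability measure $\nu$ on the index set write $G(\nu)=\sum\nu_tG_t$ and $u(\nu)=\sum\nu_tu_t$. Define
$$D(u)=E\sup_\nu\frac{\big((G(\nu)-u(\nu))^+\big)^2}{\operatorname{Var}G(\nu)} .$$

**Theorem 2.** *If $EG_sG_t\ge0$ for all $s,t$, then*
$$\tfrac12D(u)\le-\log P(G_t\le u_t\ \ \forall t)\le2D(u/\sqrt3).\tag{1.5}$$

Again the left-hand inequality is known (Talagrand, 1996). To our knowledge the right-hand inequalities in (1.3)–(1.5) are new.

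We turn to consequences. The notation $x\asymp y$ means that $x/y$ lies between two positive constants. In the first two corollaries countably many $t$ suffice, by right continuity.

**Corollary 1.1.** *Let $F$ be uniform on $[0,1]^d$, $d\ge2$, and fix $\lambda_0>1$ and $\alpha\in(0,1)$. For large $n$, uniformly in $1+n^{-1/3}\le\lambda\le\lambda_0$,*
$$-\log P\big(F_n(t)\le\lambda|t|\text{ for all }t\in[0,1]^d\big)\asymp(\log n)^{d-1}\log\frac{\lambda}{\lambda-1}.\tag{1.6}$$
*Also, for large $n$,*
$$-\log P\big(F_n(t)\le|t|\text{ whenever }|t|<\alpha\big)\asymp(\log n)^d.\tag{1.7}$$

So Daniels' probability (1.1) is raised to a power of order $(\log n)^{d-1}$. This is the number of disjoint rectangles in the lower bound of Einmahl (1987).

For the next result let $d=2$, fix $t_0\in(-\infty,\infty]^2$, and let $\kappa_n$ be the infimum of $n\int_{x\le t_0}\rho^2\,dF$ over all measurable $\rho:\mathbb R^2\to[0,1]$ with
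$$n\int_{x\le t}\rho\,dF\ge\min\big(nF(t),\sqrt{nF(t)}\,\big)\quad\text{for all }t\le t_0.$$

**Corollary 1.2.** *For every continuous distribution function $F$ on $\mathbb R^2$ with $F(t_0)\le\alpha<1$, and every $n\in\mathbb N$,*
$$1-\log P\big(F_n(t)\le F(t)\text{ for all }t\le t_0\big)\asymp1+\kappa_n,\tag{1.8}$$
*with constants depending only on $\alpha$. For the Poissonized sample, (1.8) holds for every $t_0$, with absolute constants.*

**Corollary 1.3.** *Let $G$ be as in Theorem 2 and put $\phi=-\log P(G_t\le0\ \forall t)$.*

*(a) With absolute constants, $\phi\asymp\gamma_2(\mathcal S)^2$. Here $\gamma_2$ is Talagrand's majorizing measure functional, and $\mathcal S\subset L^2(P)$ consists of $0$ and the variables $G(\nu)/(\operatorname{Var}G(\nu))^{1/2}$.*

*(b) Suppose that $G$ is a finite vector with nonsingular covariance matrix $\Sigma$. Let $V$ be the number of nonzero coordinates of the vector $x\ge0$ maximizing $2x^TG-x^T\Sigma x$, and let $\beta=E(G\mid G\le0)$. Then*
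$$\tfrac12EV\le\phi\le2EV,\qquad\tfrac12\beta^T\Sigma^{-1}\beta\le\phi\le4\beta^T\Sigma^{-1}\beta .$$

For a Gaussian random walk, $V$ is the number of increasing faces of the concave majorant. The first pair of bounds therefore extends, up to constants, a connection that goes back to Sparre Andersen (1954).

**Remarks.** The results give orders of logarithms, and no limiting constants are claimed. Three examples explain the form of the theorems.

1. One cannot take $\gamma=1$. For a single set of probability $\frac12$ and $u=\frac12+x/\sqrt{2n}$, the quantities $-\log\tilde p_n$ and $\delta(n)$ tend to $-\log P(g\le x)$ and $E((g-x)^+)^2$, with $g$ standard normal. The ratio of these limits is unbounded in $x$.
2. Part (ii) needs a restriction on the support. For a set $A$ and its complement, with $u=Q$ and $nQ(A)\notin\mathbb Z$, we have $p_n=0$.
3. Theorem 2 needs a restriction on the covariances. For two variables with correlation near $-1$ the probability of being negative is near $0$, while $D(0)\le2$.

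## 2. Inequalities

This section collects the tools for Section 3; the main one is Inequality 2.3. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Hilbert–Schmidt norm of a matrix. The first inequality improves the Gaussian Poincaré inequality under a positivity condition. Part (a) is standard.

**Inequality 2.1.** *Let $g$ be a standard normal vector in $\mathbb R^k$.*

*(a) If $v:\mathbb R^k\to[0,\infty)$ is Lipschitz and $\eta>0$, then*
$$Ev(g)^2\le e^{2/\eta}(Ev(g))^2+\eta E\|\nabla v(g)\|^2.$$

*(b) If $v:\mathbb R^k\to\mathbb R^k$ is Lipschitz and $\langle v(x),v(y)\rangle\ge0$ for all $x,y$, then*
$$E\|v(g)\|^2\le\tfrac43\|Ev(g)\|^2+\tfrac23E\|\nabla v(g)\|^2.$$

**Proof.** (a) Assume $Ev^2=1$. Jensen's inequality and the logarithmic Sobolev inequality of Gross (1975) give
$$-\log(Ev)^2\le Ev^2\log v^2\le2E\|\nabla v\|^2.$$
Hence one of the two terms on the right in (a) is at least $1$.

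(b) Let $w_j$ be the squared $L^2$ norm of the Hermite component of $v$ of degree $j$. Then $w_0=\|Ev\|^2$, $\sum w_j=E\|v\|^2$ and $\sum jw_j=E\|\nabla v\|^2$. Moreover $\sum(-1)^jw_j=E\langle v(g),v(-g)\rangle\ge0$. It remains to note that $1+\frac13(-1)^j\le\frac23j$ for $j\ge1$. $\square$

Now fix $p\in(0,1)$ and $L>1$, and let $\xi$ be Bernoulli with mean $p$. We compare $\xi$ with a more dispersed variable. Take a standard normal variable $g$ and a number $g_0$ with $P(g>g_0)=p$, and set
$$\zeta=\min\big(L,\,b(g-g_0)^+\big),$$
where $b>0$ is chosen so that $E\zeta=p$. The continuous function
$$J(z)=E(\zeta-z)^+-E(\xi-z)^+$$
is positive on $(0,L)$. Indeed, it equals $pz-E\min(\zeta,z)$ on $(0,1]$ and $E(\zeta-z)^+$ on $[1,L)$.

**Inequality 2.2.** *There is an $M=M(p,L)\in(0,\infty)$ with the following property. Let $k\ge0$ and let $\Phi:\mathbb R\times\mathbb R^k\to\mathbb R$ be convex and nondecreasing in its first argument. Suppose that $x\mapsto\Phi(z,x)-\frac12\|x\|^2$ is concave for each $z$. Let $\omega$ be a vector of $k$ independent copies of $\zeta$, independent of $\zeta$, and put $\varphi(z)=E\Phi(z,\omega)$. Then*
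$$-\frac1M\log Ee^{-M\varphi(\xi)}\le E\min_{0\le z\le L}\big\{\Phi(z,\omega)+\tfrac12(\zeta-z)^2\big\}.\tag{2.1}$$

The difficulty is that the minimizer on the right may depend on $\omega$. We show that such dependence forces curvature in $z$, which the extra dispersion of $\zeta$ detects.

**Proof.** By mollification we may assume that $\Phi$ is smooth. Write $\theta(z)=\partial_z\Phi(z,\omega)$; this is nonnegative and nondecreasing in $z$. The Hessian of $\Phi$ is positive semidefinite, and its block for the last $k$ variables is at most the identity. Evaluating its quadratic form at $(1,-\nabla_\omega\theta)$ gives
$$\|\nabla_\omega\theta\|^2\le\partial_z\theta.\tag{2.2}$$
Define the constants
$$h=\frac{L-1}3,\qquad z_1=1+h,\qquad z_2=1+2h,$$
$$\varepsilon=\min\Big(h,\ \frac p{12},\ \frac14\min_{[1/2,z_2]}J\Big),\qquad\eta=\frac{h\varepsilon^2}2,\qquad B=e^{2b^2/\eta}.$$
Put $\bar\theta=\min(\theta,\varepsilon)$. The vector $\omega$ is a $b$-Lipschitz image of a standard normal vector. So Inequality 2.1(a) and (2.2) yield, both for $v=\bar\theta$ and for $v=(\theta-\varepsilon)^+$,
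$$Ev(z)^2\le B\,(Ev(z))^2+\eta\frac d{dz}Ev(z)\quad\text{for almost every }z.\tag{2.3}$$
Write $m(z)=E\bar\theta(z)$ and $y(z)=E(\theta(z)-\varepsilon)^+$. Both functions are nondecreasing and locally Lipschitz.

Subtract $\varphi(0)$ from both sides of (2.1), and call the new right-hand side $R$. The left-hand side becomes $M^{-1}\Lambda(M(\varphi(1)-\varphi(0)))$, where
$$\Lambda(t)=-\log(1-p+pe^{-t}).$$
On $[0,\infty)$ this function is bounded, increasing and $1$-Lipschitz, with $\Lambda(0)=0$, $\Lambda'(0)=p$ and $\Lambda''<0$.

Suppose first that $m(z_2)>\varepsilon/(2B)$. For $z\ge0$ we have $\Phi(z,\omega)-\Phi(0,\omega)\ge\bar\theta(z_2)(z-z_2)^+$. Keeping only the event $\{\zeta=L\}$, we find
$$R\ge P(\zeta=L)\,E\big(h\bar\theta(z_2)-\tfrac12\bar\theta(z_2)^2\big)\ge P(\zeta=L)\frac{h\varepsilon}{4B}.$$
Since $\Lambda$ is bounded, (2.1) holds for all $M$ above a constant depending on $p$ and $L$.

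From now on suppose that $m(z_2)\le\varepsilon/(2B)$. Put
$$x=\int_0^1m(z)\,dz,\qquad\Delta=m(z_2)-m(\tfrac12),\qquad S=E\bar\theta(z_1)^2 .$$
Then $m(z_2)\le2x+\Delta$ and $2B\Delta\le\varepsilon$. Averaging (2.3), with $v=\bar\theta$, over $[z_1,z_2]$ gives
$$S\le Bm(z_2)^2+\eta\Delta/h\le8Bx^2+\tfrac32\varepsilon\Delta.\tag{2.4}$$

Next let $\pi=P(\theta(z_1)>\varepsilon)$. We have $\pi\le S/\varepsilon^2$ and $\pi\le1/(2B)$. The Cauchy–Schwarz inequality and (2.3) show that, almost everywhere on $[1,z_1]$,
$$y^2\le\pi E\big((\theta-\varepsilon)^+\big)^2\le\tfrac12y^2+\pi\eta y'.$$
If $y(1)>0$, integration of $y'/y^2$ over $[1,z_1]$ gives $y(1)\le2\pi\eta/h=\pi\varepsilon^2$. In all cases, therefore, $y(1)\le S$. Hence $\varphi(1)-\varphi(0)=\int_0^1(m+y)\le x+S$, and it suffices to prove
$$M^{-1}\Lambda(Mx)\le R-S.\tag{2.5}$$

For $z\ge0$ let $H(z)=\int_0^z\bar\theta(\min(t,z_2))\,dt$. This function is at most $\Phi(z,\omega)-\Phi(0,\omega)$ and has Lipschitz constant $\bar\theta(z_2)$. Thus
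$$R\ge EH(\zeta)-\tfrac12E\bar\theta(z_2)^2.$$
For fixed $z$ we have $EH(z)=m(0)z+\int_0^{z_2}(z-t)^+dm(t)$. Comparing $\zeta$ with $\xi$ in this formula gives
$$EH(\zeta)=px+\int_0^{z_2}J\,dm\ge px+4\varepsilon\Delta .$$
Also $E\bar\theta(z_2)^2\le S+2\varepsilon\Delta$. Together with (2.4) we obtain
$$R-S\ge px+3\varepsilon\Delta-\tfrac32S\ge px-12Bx^2 .$$
Since $12Bx\le6\varepsilon\le p/2$, the last expression is also at least $px/2$.

Choose $t_1$ such that $\Lambda(t)\le pt/2$ for $t\ge t_1$, and then $c_1>0$ such that $\Lambda(t)\le pt-c_1t^2$ on $[0,t_1]$. Whether $Mx\ge t_1$ or not, (2.5) follows as soon as $M\ge12B/c_1$. $\square$

We now apply Inequality 2.2 to one coordinate at a time. Tensorizing an infimal convolution is an idea of Maurey (1991), who used it for the opposite inequality. Replacing the unrevealed coordinates by auxiliary noise resembles the random playout method of Rakhlin, Shamir and Sridharan (2012).

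**Inequality 2.3.** *Let $K\subset[0,L]^k$ be nonempty, compact and convex, and such that $0\le z'\le z\in K$ implies $z'\in K$. Let $\xi$ and $\xi'$ be vectors of $k$ independent Bernoulli variables with means $p$ and $p/L$, respectively. Then*
$$-\log P(\xi\in K)\le\tfrac12M\,E\operatorname{dist}^2(L\xi',K).\tag{2.6}$$

**Proof.** For $r>0$ and $0\le j\le k$ define on $\mathbb R^k$
$$\Phi_j(x)=\frac12\min_{z\in K}\Big\{r\sum_{i\le j}\big((x_i-z_i)^+\big)^2+\sum_{i>j}\big((x_i-z_i)^+\big)^2\Big\}.$$
This function is convex and nondecreasing. As a function of $(x_i)_{i>j}$, the difference $\Phi_j-\frac12\sum_{i>j}x_i^2$ is an infimum of concave functions, hence concave. For $j\ge1$ and $x_j\in[0,L]$,
$$\min_{0\le y\le L}\big\{\Phi_j(x_1,\dots,x_{j-1},y,x_{j+1},\dots,x_k)+\tfrac12(x_j-y)^2\big\}\le\Phi_{j-1}(x).\tag{2.7}$$
To see this, take $y=\min(x_j,z_j)$, where $z$ attains the minimum in $\Phi_{j-1}(x)$.

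Let $\zeta_1,\dots,\zeta_k$ be independent copies of $\zeta$, and put
$$\varphi_j(x_1,\dots,x_j)=E\Phi_j(x_1,\dots,x_j,\zeta_{j+1},\dots,\zeta_k).$$
By Inequality 2.2 and (2.7), $\exp(-M\varphi_j(\xi_1,\dots,\xi_j))$, $0\le j\le k$, is a submartingale. Therefore
$$Ee^{-M\Phi_k(\xi)}\ge e^{-M\varphi_0}.$$
As $r\to\infty$ the left-hand side tends to $P(\xi\in K)$, while $\varphi_0$ does not depend on $r$. Finally, each $\zeta_i$ lies in $[0,L]$ and has mean $p$. Convexity in each coordinate thus gives
$$\varphi_0\le E\Phi_0(L\xi')\le\tfrac12E\operatorname{dist}^2(L\xi',K).\qquad\square$$

The last inequality serves to evaluate $\delta(n)$. Write $N$ for the Poisson process with points $X_1,\dots,X_{\tau_n}$, and $\mu=nQ$ for its intensity.

**Inequality 2.4.** *Let $\mathcal F$ consist of the indicators of a countable class $\mathcal A$ of sets. Then, with $\sup\emptyset=0$,*
$$\delta(n)\le\int E\sup_{A\in\mathcal A,\,A\ni x}\bigg(\Big(1-\frac{nu(A)}{N(A)+1}\Big)^+\bigg)^2d\mu(x).\tag{2.8}$$
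*Moreover, there is a measurable $\rho$ with values in $[0,1]$ such that*
$$\int\rho^2d\mu\le\delta(n),\qquad\int_A\rho\,d\mu\ge E\big(N(A)-nu(A)\big)^+\quad(A\in\mathcal A).\tag{2.9}$$

**Proof.** We use the Mecke formula $E\sum_i\psi(X_i,N)=\int E\psi(x,N^x)\,d\mu(x)$, where $N^x$ is $N$ with a point added at $x$. The weights
$$w_i=\min\Big(1,\inf_{A\ni X_i}\frac{nu(A)}{N(A)}\Big)$$
are feasible in (1.2), and (2.8) follows.

For (2.9) take the unique optimal weights, and let $1-\rho(x)$ be the expected weight of the added point in $N^x$. The first assertion follows from Jensen's inequality. The second follows from $\sum_{X_i\in A}(1-w_i)\ge(N(A)-nu(A))^+$. $\square$

## 3. Proofs of the main results

**Proof of Theorem 1.** Adjoin to the sample space a point $\partial$ at which all $f$ vanish. Points at which all $f$ vanish affect neither the events nor the costs under study.

We begin with the left-hand inequality in (1.3). For a set $A$ in a $k$-fold product space, let $d(x,A)$ be the distance from $0$ to the convex hull of the vectors $(1_{\{x_i\ne y_i\}})_{i\le k}$, $y\in A$. Talagrand (1995, Theorem 4.1.1) states that under a product measure
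$$P(A)\,E\exp\big(d(\cdot,A)^2/4\big)\le1.$$
Take $A=\{T_n(k)=0\}$. For $y\in A$ the weights $1_{\{x_i=y_i\}}$ are feasible for the sample $x$, and so are their convex combinations. Hence $T_n(k)\le d(\cdot,A)^2$, and Jensen's inequality gives $\frac14ET_n(k)\le-\log P(T_n(k)=0)$.

Apply this to $k\ge n$ points, each drawn from $Q$ with probability $n/k$ and equal to $\partial$ otherwise. Letting $k\to\infty$ and using Fatou's lemma, we get $\frac14\delta(n)\le-\log\tilde p_n$.

For the right-hand inequality put $L=1/\gamma$ and $p=\frac12$. Let $Y_1,\dots,Y_k$ be a Poisson sample from $Q$ of mean size $2n$. Conditionally on this sample, apply Inequality 2.3 to
$$K=\Big\{z\in[0,L]^k:\ \sum_iz_if(Y_i)\le nu(f)\ \ \forall f\in\mathcal F\Big\}.$$
The points selected by $\xi$ form a Poisson sample of mean size $n$, so $P(\xi\in K)=\tilde p_n$. Those selected by $\xi'$ form a Poisson sample of mean size $\gamma n$. If $w$ is optimal in (1.2) for the latter, with $\gamma n$ in place of $n$, then the vector with coordinates $Lw_i$ at the selected points and $0$ elsewhere lies in $K$. Consequently $E\operatorname{dist}^2(L\xi',K)\le L^2\delta(\gamma n)$. By Jensen's inequality,
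$$-\log\tilde p_n\le E\big(-\log P(\xi\in K\mid Y)\big)\le\tfrac12ML^2\delta(\gamma n).$$
This proves (i).

For (ii), let $b_{n,a}$ be binomial with parameters $n$ and $a<1$, independent of the $X_i$. Stirling's formula gives, with an absolute constant $C_0$,
$$P(b_{n,a}=j)=P(\tau_{an}=j)\frac{P(\tau_{(1-a)n}=n-j)}{P(\tau_n=n)}\le\frac{C_0}{\sqrt{1-a}}\,P(\tau_{an}=j).\tag{3.1}$$
Conditioning on the number of points in $U$, we obtain $p_n\le C_0(1-\alpha)^{-1/2}\tilde p_n$. The left-hand inequality in (1.4) follows.

For the other one, let $Y_1,\dots,Y_n$ be independent, with law $\alpha^{-1}Q$ on $U$ and the remaining mass at $\partial$. The argument for (i), now with $p=\alpha$, yields
$$-\log p_n\le\tfrac12ML^2\,E\,T_{\gamma n}(b_{n,\gamma}).$$
By (3.1) the last expectation is at most $C_0(1-\gamma)^{-1/2}\delta(\gamma n)$. $\square$

**Proof of Theorem 2.** By monotone convergence we may assume that the index set is finite. Write $G_t=\langle a_t,g\rangle$ with $g$ standard normal in $\mathbb R^k$, and let
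$$K=\{x:\langle a_t,x\rangle\le u_t\ \ \forall t\}.$$
Large negative multiples of $\sum a_t$ lie in the interior of $K$. Let $\Pi(x)$ be $x$ minus its projection on $K$. It is a nonnegative combination of those $a_t$ whose constraints are active at the projection. It follows that $\langle\Pi(x),\Pi(y)\rangle\ge0$ for all $x,y$, and that $D(u)=E\operatorname{dist}^2(g,K)$.

Talagrand (1996) shows that the squared Wasserstein distance $W_2^2$ from any law to the standard normal law is at most twice its relative entropy. For the law of $g$ conditioned on $K$ this gives
$$D(u)\le W_2^2\le-2\log P(g\in K).\tag{3.2}$$

For the converse we use a diffusion argument, in the spirit of Borell (2000). The map $\Pi$ is the gradient of the convex function $\frac12\operatorname{dist}^2(\cdot,K)$ and is $1$-Lipschitz. So $\nabla\Pi$ is almost everywhere symmetric with eigenvalues in $[0,1]$, and $\|\nabla\Pi\|^2\le\operatorname{tr}\nabla\Pi$. For $s>0$ define functions of $(x,s)$ by
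$$q=E\|\Pi(x+\sqrt s\,g)\|^2,\qquad m=E\,\Pi(x+\sqrt s\,g),\qquad v=E\operatorname{tr}\nabla\Pi(x+\sqrt s\,g).$$
Then $\nabla q=2m$ and $\partial_sq=\frac12\Delta q=v$. By Inequality 2.1(b),
$$q\le\tfrac43\|m\|^2+\tfrac23sv.\tag{3.3}$$
Put $\Psi(x,r)=\frac2{3r}q(x,3r)$. With $q,m,v$ evaluated at $(x,3r)$, (3.3) gives
$$\partial_r\Psi-\tfrac12\Delta\Psi+\tfrac12\|\nabla\Psi\|^2=\frac2{3r^2}\Big(-q+2rv+\tfrac43\|m\|^2\Big)\ge0 .$$
Let $W$ be standard Brownian motion in $\mathbb R^k$. By Itô's formula, $\exp(-\Psi(W(t),1-t))$, $0\le t<1$, is a bounded submartingale. It tends to $0$ on $\{W(1)\notin K\}$, since $q(x,s)\ge\operatorname{dist}^2(x,K)$. Hence
$$-\log P(g\in K)\le\Psi(0,1)=\tfrac23E\operatorname{dist}^2(\sqrt3\,g,K)=2D(u/\sqrt3).\qquad\square$$

In the next two proofs $N(t)$ and $\mu(t)$ denote the masses of the orthant $\{x\le t\}$. The positive constants $c$ and $C$ may change from line to line.

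**Proof of Corollary 1.1.** Let $1\le\lambda\le\lambda_0$, $\varepsilon=\lambda-1$ and $\ell=\log(2+\min(n,\varepsilon^{-2}))$. For the boundary $\lambda|t|$, imposed either for all $t$ or only for $|t|<\alpha$, we claim that for large $n$
$$\delta(n)\asymp\ell\,(\log n)^{d-1}.\tag{3.4}$$

For the upper bound fix $x$ with $y=n|x|\ge1$, and let
$$Y=\sup_{t\ge x}\big|N(t)+1-n|t|\big|\big/(n|t|).$$
For the martingale $Z(t)=N(t)-n|t|$, the inequality of Cairoli (1970) gives $E\sup_{t\le s}Z(t)^4\le(4/3)^{4d}EZ(s)^4$. Summing over the blocks $2^{k_j}x_j\le t_j\le2^{k_j+1}x_j$, $k_j\ge0$, we get $EY^4\le Cy^{-2}$. The integrand in (2.8) is at most
$$E\big((Y-\varepsilon)^+\big)^2\le C\min\big(y^{-1},(\varepsilon y)^{-2}\big).$$
For $y<1$ we bound it by $1$. Thus
$$\delta(n)\le C\int_0^n\min\big(1,y^{-1},(\varepsilon y)^{-2}\big)\big(\log(n/y)\big)^{d-1}dy\le C\ell(\log n)^{d-1}.$$

For the lower bound let $\mathcal T$ be the set of points $t=(2^{-k_1},\dots,2^{-k_d})$, with integers $k_j\ge0$, such that $1\le n|t|\le\min(4+\varepsilon^{-2},\sqrt n)$. Then $\#\mathcal T\ge c\,\ell(\log n)^{d-1}$. On $\mathcal T$ we have $\varepsilon\sqrt{n|t|}\le2\lambda_0$. By continuity and the central limit theorem,
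$$\inf_{y\ge1}E\big((\tau_y-y)/\sqrt y-2\lambda_0\big)^+>0 .$$
So the function $\rho$ of (2.9) satisfies $\int_{[0,t]}\rho\,d\mu\ge c\sqrt{n|t|}$ for $t\in\mathcal T$. For $\psi=\sum_{t\in\mathcal T}(n|t|)^{-1/2}1_{[0,t]}$ it follows that
$$\int\psi\rho\,d\mu\ge c\,\#\mathcal T,\qquad\int\psi^2d\mu=\sum_{t,t'\in\mathcal T}\prod_j2^{-|k_j-k'_j|/2}\le C\,\#\mathcal T .$$
The Cauchy–Schwarz inequality gives $\delta(n)\ge c\,\#\mathcal T$, which proves (3.4).

Theorem 1(ii) now yields (1.7) and the lower bound in (1.6). For the upper bound in (1.6), apply Theorem 1(i) with mean sample size $n'=n(1+\varepsilon/2)$ and slope $\lambda n/n'=1+\varepsilon/(2+\varepsilon)$. If this Poisson sample respects its boundary and has at least $n$ points, then its first $n$ points satisfy the event in (1.6). That event therefore has probability at least
$$e^{-C\ell(\log n)^{d-1}}-P(\tau_{n'}<n)\ge e^{-C\ell(\log n)^{d-1}}-e^{-cn^{1/3}}.$$
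The last term is negligible, and $\ell\asymp\log(\lambda/(\lambda-1))$ in the stated range. $\square$

**Proof of Corollary 1.2.** Restrict $\mu$ to $\{x\le t_0\}$ and work in $[-\infty,\infty]^2$. For $\rho$ with values in $[0,1]$ put $s(t)=\int_{x\le t}\rho\,d\mu$, which is continuous. For $a\ge1$, call $\rho$ *$a$-admissible* if
$$\mu(t)\le a\max\big(s(t),s(t)^2\big)\quad\text{for all }t.$$
The functions in the definition of $\kappa_n$ are the $1$-admissible ones.

*Step 1: a covering.* Let $\rho$ be $a$-admissible. Let $r$ run through $1,2,4,\dots,r^*$, where $r^*$ is the first such number exceeding $s(\infty,\infty)$. We claim that $\{s\le r\}$ is covered by $k_r$ quadrants $\{x\le t\}$ with $s(t)\le2r$, where
$$\sum_rk_r\le1+16a\int\rho^2d\mu.\tag{3.5}$$
For $r=r^*$ take the whole plane. For $r<r^*$ put $y_0=\infty$, and let $x_0$ be the largest $x$ with $s(x,y_0)\le r$. Recursively, let $x_i$ be the largest $x$ with $s(x,y_{i-1})\le2r$. If $x_i=\infty$, stop and set $k_r=i$. Otherwise let $y_i$ be the largest $y$ with $s(x_i,y)\le r$. The quadrants with corners $(x_i,y_{i-1})$, $1\le i\le k_r$, cover $\{s\le r\}$.

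Consider the strips $[-\infty,x_0]\times[-\infty,\infty]$ and $(x_{i-1},x_i]\times[-\infty,y_{i-1}]$, $1\le i<k_r$. They are disjoint, each has $\mu$-mass at most $4ar^2$, and $\rho$ has integral $r$ over each. In particular the recursion stops. Let $R_r$ be their union and $\psi=\sum_{r<r^*}r^{-1}1_{R_r}$. Since $\psi^2\le4\sum r^{-2}1_{R_r}$,
$$\int\psi\rho\,d\mu=\sum_{r<r^*}k_r,\qquad\int\psi^2d\mu\le16a\sum_{r<r^*}k_r .$$
The Cauchy–Schwarz inequality proves (3.5).

*Step 2: improving $\rho$.* The covering shows that
$$\int\min(1,s^{-2})\,d\mu\le\sum_r4r^{-2}\mu\{s\le r\}\le16a\sum_rk_r.$$
For $b\ge1$ let $\rho'=\max(\rho,\min(1,b/s))$, with corresponding function $s'$. Since $s$ is nondecreasing, $s'(t)\ge\max\big(s(t),\mu(t)\min(1,b/s(t))\big)$. Hence
$$s'(t)\ge\min\big(\mu(t),\sqrt{b\mu(t)}\,\big),\qquad\int\rho'^2d\mu\le C(a,b)\Big(1+\int\rho^2d\mu\Big).\tag{3.6}$$

Because $E(\tau_y-y)^+\ge c\min(y,\sqrt y)$, the function in (2.9) is $a$-admissible for an absolute constant $a$. Also, a $1$-admissible function for $\mu$ is $2$-admissible for $\mu/2$. So (3.6) with $b=1$ gives
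$$\kappa_n\le C(1+\delta(n)),\qquad\kappa_{n/2}\le C(1+\kappa_n).\tag{3.7}$$

*Step 3: a lower bound for $\tilde p_n$.* Take a $1$-admissible $\rho$ and form $\rho'$ with a large absolute constant $b$. Apply Step 1 to $\rho'$. Let $N'$ be a Poisson process with intensity $(1-\rho')\mu$ and put $Z=N'-EN'$. The condition $N'(t)\le\mu(t)$ reads $Z(t)\le s'(t)$.

If $s'(t)<b$, then $s'(t)=\mu(t)$ by (3.6), so $N'(t)=0$ a.s. Otherwise $r/2<s'(t)\le r$ for some $r\ge b$. Then $t$ lies in one of the $k_r$ covering quadrants $O$, and $\mu(O)\le4r^2/b$ by (3.6).

The inequality of Kiefer (1961) implies $E\sup_t\sqrt k\,|F_k(t)-F(t)|\le C$ for all $k$ and all bivariate $F$. Conditioning on the number of points in $O$, we get $E\sup_{t\in O}|Z(t)|\le C\sqrt{\mu(O)}$. For $b$ large, each event $\{\sup_{t\in O}Z(t)\le r/2\}$ with $r\ge b$ therefore has probability at least $\frac12$. These events are decreasing, and decreasing events of a Poisson process are positively correlated (Last and Penrose, 2017, Theorem 20.4). Hence
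$$P\big(N'(t)\le\mu(t)\ \forall t\big)\ge2^{-\sum_rk_r}.$$
The likelihood ratio of $N'$ with respect to $N$ has second moment $\exp\int\rho'^2d\mu$. By the Cauchy–Schwarz inequality,
$$\tilde p_n\ge4^{-\sum_rk_r}\exp\Big(-\int\rho'^2d\mu\Big).$$
Now (3.5) and (3.6) give $-\log\tilde p_n\le C(1+\kappa_n)$.

Together with (1.3) and (3.7), this shows that
$$1+\kappa_n\asymp1+\delta(n)\asymp1-\log\tilde p_n .$$
Theorem 1(ii) with $\gamma=\frac12$ and the second part of (3.7) then give (1.8). $\square$

**Proof of Corollary 1.3.** By Theorem 2, $\frac12D(0)\le\phi\le2D(0)$.

(a) The number $D(0)$ is the second moment of $\sup\mathcal S$. The mean of this supremum is at least $(2\pi)^{-1/2}$, and when the mean is finite the variance is at most $1$. Hence $D(0)\asymp(E\sup\mathcal S)^2$. The majorizing measure theorem (Talagrand, 1987) states that $E\sup\mathcal S\asymp\gamma_2(\mathcal S)$.

(b) Use the notation of the proof of Theorem 2, with the $a_t$ a basis of $\mathbb R^k$. Now $\Pi$ is the projection on the cone generated by the $a_t$. Near almost every point it is an orthogonal projection of rank $V$. Gaussian integration by parts gives $D(0)=E\langle g,\Pi(g)\rangle=EV$; this is the statistical dimension of the cone (Amelunxen et al., 2014). The first pair of bounds follows.

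For the second pair let $m=E(g\mid g\in K)$, so that $\|m\|^2=\beta^T\Sigma^{-1}\beta$. By (3.2), $\|m\|^2\le W_2^2\le2\phi$. By Caffarelli (2000), the law of $g$ conditioned on the convex set $K$ is that of $H(g)$, where $H$ is the $1$-Lipschitz gradient of a convex function. Since $K$ is a cone, $E\|H(g)\|^2=k$. The Poincaré inequality and integration by parts give
$$k-\|m\|^2\le E\|\nabla H(g)\|^2\le E\operatorname{tr}\nabla H(g)=E\langle g,H(g)\rangle .$$
Therefore $D(0)\le E\|g-H(g)\|^2\le2\|m\|^2$, and $\phi\le4\|m\|^2$. $\square$
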